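# Density control of finite particle swarms with shared actuators: a Poisson limit and the sharp validity threshold of the PDE model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large-population limit of optimal feedback control for $N$ noninteracting Brownian particles in a square, driven by bounded boundary actuators that each push a whole row or column. Such a swarm has been modeled by an optimal control problem for the Kolmogorov forward equation. We take bounded initial and target densities, $M\to\infty$ actuators per side, and a controller that observes the particles with delay $\tau$. We prove that, unless free diffusion already attains the target, the PDE problem gives the limiting optimal cost if and only if $N(1/M+\sqrt\tau)\to\infty$. If $N/M$ and $N\sqrt\tau$ have finite limits, not both zero, a different control problem appears, in which each actuator reacts to a Poisson configuration of particles. We derive its optimality system and an explicit feedback that is nearly optimal for large $N$. If both limits vanish, the swarm becomes fully actuated at no cost. Finally, the limiting gain due to feedback is at most of order $1/\Lambda$, where $\Lambda$ is an effective number of particles per actuator. This order is exact whenever some optimal open-loop control is not bang-bang.

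## I. Introduction

Swarms of passive particles, such as magnetic micro-robots or the reflective grains proposed for space telescopes, have far more degrees of freedom than the devices that move them. Sinigaglia, Manzoni and Braghin [1] proposed to control such a swarm through its density. Actuators on the four sides of a square push the particles along rows and columns, and their intensities solve an Optimal Control Problem (OCP) for an advection-diffusion equation. The relation between this OCP and a swarm of finitely many particles is the first question that they leave for future research.

The law of large numbers shows that a plan computed from the PDE has the predicted cost on a large swarm. It does not show that this plan remains the best one when the controller can watch the particles. The density is strongly underactuated, since the controls depend on one space variable only. Finitely many particles, however, occupy distinct rows and columns almost surely, so ideal actuators could address them one at a time.

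In this paper we identify the limit of the particle problem across the whole range between these two pictures. It depends on the number of particles in a strip whose width is the size of an actuator plus the distance diffused during the observation delay. If this number stays bounded, the fluctuations within the strip do not average out, and feedback turns them into macroscopic motion.

### A. Literature survey on limits of controlled swarms

When every particle has its own control, the optimal cost converges to that of a mean-field control problem under general assumptions [2]. Sharp rates are studied in [3], [4], and full-information controls are compared with distributed ones in [5]. For shared controls, convergence to the expected PDE problem is known when the control field obeys a Lipschitz bound uniform in $N$ [6], or acts through a fixed number of leaders [7], [8]. In those settings the shared control cannot resolve the microscopic arrangement of the swarm. Here it can, and the expected limit may be wrong.

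Two particles under one input are positioned in [9]. The closest precedent for our mechanism is the feedback flashing ratchet, where one switch acts on all particles. The benefit of observation there decreases with the number of particles [10] and depends on the delay [11], [12]. We are not aware of an earlier limit theorem for optimal control in which the number of shared actuators is comparable to the number of particles.

We borrow the entropy approach to local equilibrium from hydrodynamic limits [13], [14]. Our derivation of the optimality conditions adapts Krotov's improvement method [15].

### B. Main contributions and paper organization

Under the assumptions stated in Section II, we obtain three results.

1. The optimal cost of the particle problem converges in every scaling regime, and we identify the limit (Theorem 3). In the critical regime it is an OCP whose Hamiltonian is an expectation over a Poisson process.
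2. The critical problem has a minimizer, and every minimizer satisfies a forward-backward system (Theorems 1 and 2). This system yields an explicit feedback for the finite swarm.
3. For every target not attained by free diffusion, the OCP of [1] is the correct limit exactly when $N(1/M+\sqrt\tau)\to\infty$ (Theorem 4). We also bound the first correction from both sides, and the two bounds agree under strict complementarity (Theorem 5).

Section II introduces the dynamics, and Section III analyses the limit problem. Section IV proves convergence. Section V compares feedback with open-loop control, and Section VI concludes. Auxiliary results are proved in the Appendix.

## II. Particle and density dynamics: the state problem

Let $\Omega=(0,1)^2$ and $Q=\Omega\times(0,T)$. We fix $T,\mu,\alpha,u_{\max}>0$, a decay rate $c\ge0$, and probability densities $q_0,q_T\in L^\infty(\Omega)$. The norm of $L^2(\Omega)$ is $\|\cdot\|$. Constants $C$ never depend on $N$ or on the control strategy.

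The four sides act through the fields
$$\mathbf b_1=e^{-cx_2}\mathbf e_2,\quad \mathbf b_2=-e^{-c(1-x_1)}\mathbf e_1,\quad \mathbf b_3=-e^{-c(1-x_2)}\mathbf e_2,\quad \mathbf b_4=e^{-cx_1}\mathbf e_1 .$$
Let $y_a$ be the coordinate along side $a$, so $y_a=x_1$ for $a=1,3$ and $y_a=x_2$ for $a=2,4$. When $a$ is fixed we write $\mathbf x=(y,z)$ with $y=y_a$. As in [1], measurable intensities $0\le u_a\le u_{\max}$ generate the velocity
$$\mathbf v_u(\mathbf x,t)=\sum_{a=1}^4u_a(y_a,t)\,\mathbf b_a(\mathbf x).$$
It belongs to the larger set $\mathcal V$ of fields $\sum_aw_a(\mathbf x,t)\mathbf b_a(\mathbf x)$ with $0\le w_a\le u_{\max}$. This set is convex and weakly compact in $L^2(Q)^2$.

The particles start independently with density $q_0$ and obey
$$d\mathbf X^i=\mathbf v_u(\mathbf X^i,t)\,dt+\sqrt{2\mu}\,d\mathbf B^i-\mathbf n\,dL^i,\qquad i=1,\dots,N, \tag{1}$$
with independent Brownian motions and normal reflection. Their empirical measure is $m^N_t$ and their filtration is $\mathcal F_t$.

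Each side is divided into $M$ equal cells, and $\tau\in[0,\infty]$ is the observation delay. A *strategy* specifies $u_a(y,t)\in[0,u_{\max}]$ as a Borel function of $(y,t)$ and of all the paths up to time $t-\tau$. It is deterministic for $t<\tau$ and constant in $y$ on each cell. We allow $M=\infty$, in which case cells are points and there is no restriction in $y$. By Girsanov's theorem, each strategy determines a unique law for (1).

The parameters $M$ and $\tau$ depend on $N$, and we consider the regimes
$$M\to\infty,\qquad N/M\to\lambda\in[0,\infty],\qquad N\sqrt{2\mu\tau}\to\sigma\in[0,\infty]. \tag{2}$$

For $\mathbf v,\mathbf w\in\mathcal V$ and $f\in L^\infty(\Omega)$, let $q[\mathbf v]$ and $p[\mathbf w,f]$ be the weak solutions of
$$\partial_tq+\nabla\cdot(-\mu\nabla q+\mathbf vq)=0,\qquad(-\mu\nabla q+\mathbf vq)\cdot\mathbf n=0,\qquad q(0)=q_0, \tag{3}$$
$$-\partial_tp-\mu\Delta p-\mathbf w\cdot\nabla p=0,\qquad\nabla p\cdot\mathbf n=0,\qquad p(T)=f .$$
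Let $P_t$ be the Neumann semigroup of $\mu\Delta$, with kernel $k_t$.

**Lemma 1 (Linear estimates).** *Let $q=q[\mathbf v]$ and $p=p[\mathbf w,f]$.*

*(a) For $t>0$, $q(t)$ is an a.e. positive probability density. Moreover $q\le C$ and $\|q(t)-P_\delta q(t-\delta)\|_\infty\le C\sqrt\delta$. Every weakly continuous curve of probability measures that solves (3) when tested against the Neumann eigenfunctions equals $q$.*

*(b) $\|\nabla p\|_{L^2(Q)}\le C\|f\|$ and $\|\nabla p(t)\|_\infty\le C(T-t)^{-1/2}\|f\|_\infty$.*

*(c) If $q'=q[\mathbf v']$, then $\|q(t)-q'(t)\|^2\le C\int_0^t\|q(\mathbf v-\mathbf v')\|^2dr$.*

*(d) If $\mathbf v_n\rightharpoonup\mathbf v$, then $q[\mathbf v_n]\to q$ in $L^2(Q)$, and in $L^2(\Omega)$ at time $T$. If $\mathbf w_n\rightharpoonup\mathbf w$ and $f_n\to f$ in $L^2$, then $\nabla p[\mathbf w_n,f_n]\to\nabla p$ in $L^2(Q)^2$.*

*(e) $\int_\Omega q(T)f-\int_\Omega q_0\,p(0)=\int_Qq\,(\mathbf v-\mathbf w)\cdot\nabla p$.*

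The proof is in Appendix A.

We now describe the density dynamics for $0<\lambda+\sigma<\infty$. Let $\psi$ be the density of $\lambda\zeta_1+\sigma\zeta_2$, where $\zeta_1$ is uniform on $(-\frac12,\frac12)$ and $\zeta_2$ is an independent standard Gaussian. Define
$$\Lambda=\Big(\int_{\mathbb R}\psi^2\Big)^{-1}.$$
Thus $\Lambda=\lambda$ when $\sigma=0$, and $\Lambda=2\sqrt\pi\,\sigma$ when $\lambda=0$. We have $\psi\le2/(\lambda+\sigma)$. By Chebyshev's inequality, $\psi$ gives mass at least $3/4$ to $\{|s|\le2(\lambda+\sigma)\}$. Hence
$$\tfrac12(\lambda+\sigma)\le\Lambda\le8(\lambda+\sigma),\qquad\psi\le16/\Lambda. \tag{4}$$

Given a bounded density $\rho$, a side $a$ and a position $y$, let $\Pi$ be a Poisson process on $\mathbb R\times(0,1)$ with intensity $\rho(y,z)\,ds\,dz$. Its expectation is $\mathbb E^\rho$. It represents the particles near the line $y_a=y$, with their offset $s$ magnified by $N$.

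A *rule* is a family of Borel functions $U_a(y,t,\Pi)\in[0,u_{\max}]$. At a density $q$, it generates the velocity
$$\mathbf v[q,U](\mathbf x,t)=\sum_a\mathbf b_a(\mathbf x)\int_{\mathbb R}\psi(s)\,\mathbb E^{q(t)}U_a\big(y,t,\Pi+\delta_{(s,z)}\big)\,ds , \tag{5}$$
which belongs to $\mathcal V$. The added point is the particle being pushed, which is itself part of what the actuator sees. A rule that ignores $\Pi$ is an open-loop control $u$, and then (5) equals $\mathbf v_u$.

For a family $f=(f_a)$ of functions of $(y,t,\Pi)$, write
$$\langle f\rangle_q=\sum_a\int_0^T\!\!\int_0^1\mathbb E^{q(t)}f_a\,dy\,dt .$$
For $\xi\in L^2(Q)^2$, put $g_a=\mathbf b_a\cdot\xi$ and introduce the shot noise
$$S^\xi_a(y,t,\Pi)=\sum_{(s,z)\in\Pi}\psi(s)\,g_a(y,z,t).$$
Its $n$-th cumulant is $\int\psi^nds\int qg_a^n\,dz$. In particular,
$$\bar S_a^\xi:=\mathbb ES^\xi_a=\int_0^1qg_a\,dz,\qquad\operatorname{Var}S^\xi_a=\frac1\Lambda\int_0^1qg_a^2\,dz. \tag{6}$$
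For a Poisson process of intensity $\nu$, Mecke's formula [16, Ch. 4] states that $\mathbb E\sum_{e\in\Pi}f(e,\Pi)=\int\mathbb Ef(e,\Pi+\delta_e)\,\nu(de)$. It gives
$$\int_Qq\,\mathbf v[q,U]\cdot\xi=\langle US^\xi\rangle_q . \tag{7}$$

When $\lambda+\sigma=\infty$, we set $\Lambda=\infty$ and $S^\xi=\bar S^\xi$, and a rule means an open-loop control. Identity (7) remains true.

The velocities (5) are not restricted to rows and columns. The additional authority obeys a square-root law, reminiscent of the multiplexing limit for passive-matrix displays [17].

**Proposition 1 (Control authority).** *Let $0<\lambda+\sigma<\infty$ and let $q\ge0$ be bounded.*

*(a) For every rule $U$, with $\bar u=\mathbb EU$,*
$$\int_Qq\,|\mathbf v[q,U]-\mathbf v_{\bar u}|^2\le4Tu_{\max}^2/\Lambda .$$

*(b) Let $\mathbf v_{\rm mid}$ be the field generated by $u_a\equiv u_{\max}/2$. There is an absolute constant $\gamma>0$ such that every measurable field with*
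$$|\mathbf v-\mathbf v_{\rm mid}|\le\gamma e^{-c}u_{\max}(1+\Lambda\|q\|_\infty)^{-1/2}$$
*satisfies $q\mathbf v=q\mathbf v[q,U]$ for some rule $U$.*

The proof is in Appendix D.

## III. The optimal control problem

Put $G(q)=\frac12\|q(T)-q_T\|^2$. The OCP of [1] is
$$V_\infty=\min_uJ(u),\qquad J(u)=G(q[\mathbf v_u])+\frac\alpha2\sum_a\int_0^T\!\!\int_0^1u_a^2\,dy\,dt .$$

For the finite swarm we keep the same cost and estimate the final density with a kernel. Fix bandwidths $h=h_N\to0$ with $Nh\to\infty$, and define
$$J^N(u)=\mathbb E\Big[\frac12\|P_hm^N_T-q_T\|^2+\frac\alpha2\sum_a\int_0^T\!\!\int_0^1u_a^2\,dy\,dt\Big].$$
Let $V^N$ be the infimum of $J^N$ over all strategies.

For $\lambda+\sigma>0$, a pair $(q,U)$ is *admissible* if $q=q[\mathbf v[q,U]]$. The limit problem is
$$V_{\lambda,\sigma}=\inf_{(q,U)\text{ admissible}}\mathcal J(q,U),\qquad\mathcal J(q,U)=G(q)+\frac\alpha2\langle U^2\rangle_q . \tag{8}$$
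By our convention, $V_{\lambda,\sigma}=V_\infty$ when $\lambda+\sigma=\infty$. At the other end we set
$$V_{0,0}=\min_{\mathbf v\in\mathcal V}G(q[\mathbf v]).$$
Since open-loop controls are rules and (5) belongs to $\mathcal V$, we have $V_{0,0}\le V_{\lambda,\sigma}\le V_\infty$.

### A. Analysis of the limit problem

Define
$$\eta(r)=\min_{0\le u\le u_{\max}}\Big(ur+\frac\alpha2u^2\Big),\qquad\eta'(r)=\min\{u_{\max},\max\{0,-r/\alpha\}\}.$$
The function $\eta$ is concave, and its derivative $\eta'$ is the minimizer. The *threshold rule* of a field $\xi$ is $U^\xi=\eta'(S^\xi)$. The Hamiltonian is
$$H(\rho,\xi)=\sum_a\int_0^1\mathbb E^\rho\eta(S_a^\xi)\,dy,\qquad\mathcal H(q,\xi)=\int_0^TH(q(t),\xi(t))\,dt .$$
By (7) and strong convexity in $u$, every rule satisfies
$$\int_Qq\,\mathbf v[q,U]\cdot\xi+\frac\alpha2\langle U^2\rangle_q\ \ge\ \mathcal H(q,\xi)+\frac\alpha2\big\langle(U-U^\xi)^2\big\rangle_q , \tag{9}$$
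with equality for $U=U^\xi$.

For $0<\lambda+\sigma<\infty$ we need two velocities in $\mathcal V$:
$$\mathbf F(q,\xi)=\mathbf v[q,U^\xi]=\sum_a\mathbf b_a\int\psi(s)\,\mathbb E^q\eta'\big(S^\xi_a+\psi(s)g_a\big)\,ds,$$
$$\mathbf A(q,\xi)=\sum_a\mathbf b_a\int_0^1\!\!\int\psi(s)\,\mathbb E^q\eta'\big(S^\xi_a+\theta\psi(s)g_a\big)\,ds\,d\theta .$$

**Lemma 2 (Dependence on the density).** *Let $0<\lambda+\sigma<\infty$, and let all densities be uniformly bounded.*

*(a) For $\xi\in L^2(Q)^2$,*
$$\mathcal H(q,\xi)-\mathcal H(q',\xi)=\int_0^1\!\!\int_Q(q-q')\,\mathbf A\big(q'+\theta(q-q'),\xi\big)\cdot\xi\;d\theta .$$

*(b) For every 1-Lipschitz function $f$,*
$$\big|\mathbb E^\rho f(S_a^\xi)-\mathbb E^{\rho'}f(S_a^{\xi'})\big|\le\int_0^1\big(|\rho-\rho'|\,|\xi|+\rho'|\xi-\xi'|\big)\,dz .$$
*Consequently $\mathcal H$, $\langle(U^\xi)^2\rangle_q$, $\mathbf F$ and $\mathbf A$ are continuous under $L^2(Q)$ convergence of $(q,\xi)$, the last two with values in $L^2(Q)^2$. The inequality and the continuity of $\mathcal H$ also hold when $\Lambda=\infty$.*

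*(c) If $\xi$ is bounded on $\Omega\times(0,t)$ for each $t<T$, then $q=q[\mathbf F(q,\xi)]$ has at most one solution.*

The next lemma is a converse to (9).

**Lemma 3 (Recovering a rule).** *Let $\lambda+\sigma>0$, let $q\ge0$ be bounded, and let $\mathbf j\in L^2(Q)^2$ and $\kappa\in\mathbb R$. Suppose that*
$$\int_Q\mathbf j\cdot\xi+\kappa\ge\mathcal H(q,\xi) \tag{10}$$
*for all $\xi$ in a dense subset of $L^2(Q)^2$. Then some rule satisfies $q\mathbf v[q,U]=\mathbf j$ and $\frac\alpha2\langle U^2\rangle_q\le\kappa$. If (10) is an equality for some $\xi$, then $U=U^\xi$ a.e. and $\frac\alpha2\langle U^2\rangle_q=\kappa$.*

These lemmas are proved in Appendices B and C.

**Theorem 1 (Existence).** *For $\lambda+\sigma>0$, problem (8) has a minimizer.*

*Proof.* Let $(q_n,U_n)$ be a minimizing sequence. Along a subsequence, $\mathbf v[q_n,U_n]\rightharpoonup\mathbf v$ and $\frac\alpha2\langle U_n^2\rangle_{q_n}\to\kappa$. By Lemma 1(d), $q_n\to q=q[\mathbf v]$ and $G(q)+\kappa=V_{\lambda,\sigma}$. Passing to the limit in (9) with Lemma 2(b) gives (10) for $\mathbf j=q\mathbf v$. Lemma 3 supplies a rule $U$ for which $(q,U)$ is admissible and $\mathcal J(q,U)\le V_{\lambda,\sigma}$. $\square$

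### B. Optimality conditions

**Theorem 2 (Optimality system).** *Let $0<\lambda+\sigma<\infty$. For every minimizer $(q,U)$ of (8) there is an adjoint state $p$ such that*
$$q=q[\mathbf F(q,\nabla p)],\qquad p=p[\mathbf A(q,\nabla p),\,q(T)-q_T],\qquad U=\eta'(S^{\nabla p})\ \text{ a.e.} \tag{11}$$

*Proof.* Put $\mathbf v=\mathbf v[q,U]$. For $(\mathbf v',\mathbf w)\in\mathcal V^2$, let $q'=q[\mathbf v']$ and $p=p[\mathbf w,q'(T)-q_T]$. Consider the map
$$(\mathbf v',\mathbf w)\mapsto\Big(\mathbf F(q',\nabla p),\ \int_0^1\mathbf A\big(q'+\theta(q-q'),\nabla p\big)\,d\theta\Big).$$
By Lemmas 1(d) and 2(b), it is a weakly continuous map of $\mathcal V^2$ into itself. The Schauder–Tychonoff theorem gives a fixed point. There the pair $(q',U^{\nabla p})$ is admissible.

Expanding the square in $G$ and applying Lemma 1(e) to both $q$ and $q'$, we obtain
$$G(q)-G(q')\ \ge\ \int_Q(q\mathbf v-q'\mathbf v')\cdot\nabla p-\int_Q(q-q')\,\mathbf w\cdot\nabla p .$$
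By Lemma 2(a), the last integral equals $\mathcal H(q,\nabla p)-\mathcal H(q',\nabla p)$. We add the control costs and use (9), which is an equality for the primed pair. This gives
$$\mathcal J(q,U)-\mathcal J(q',U^{\nabla p})\ \ge\ \frac\alpha2\big\langle(U-U^{\nabla p})^2\big\rangle_q .$$
Optimality forces $U=U^{\nabla p}$ a.e. Hence $q$ and $q'$ both solve $q=q[\mathbf F(q,\nabla p)]$. Lemmas 1(b) and 2(c) give $q=q'$, and therefore $\mathbf w=\mathbf A(q,\nabla p)$. $\square$

**Remark 1.** For an open-loop control, write $q^u=q[\mathbf v_u]$ and $p^u=p[\mathbf v_u,q^u(T)-q_T]$. The variational inequalities of [1, Sec. III-B] say that a minimizer of $J$ satisfies
$$u_a=\eta'\Big(\int_0^1q^u\,\mathbf b_a\cdot\nabla p^u\,dz\Big). \tag{12}$$
In (11) this integral is replaced by a random sum. The state and the adjoint are also transported by different velocities, because each particle affects the input applied to the others in its strip.

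## IV. The many-particle limit

Let $I(y)$ be the cell containing $y$. Let $K_N(y,\cdot)$ be the density at time $\tau$ of a reflected Brownian motion on $[0,1]$, with generator $\mu\partial_y^2$, started uniformly in $I(y)$. This is defined unless $M=\infty$ and $\tau=0$. For $\tau\le1$,
$$\int K_N(y,y')\,dy=\int K_N(y,y')\,dy'=1,\qquad K_N\le C\min\{M,\tau^{-1/2}\}. \tag{13}$$

Given a Lipschitz field $\xi$ on $\overline Q$, define
$$S^N_a(y,t)=\frac1N\sum_{i=1}^NK_N\big(y,y_a(\mathbf X^i(t))\big)\,g_a(\mathbf X^i(t),t),\qquad H^N(t)=\sum_a\int_0^1\eta\big(S_a^N(y,t)\big)\,dy .$$
The feedback associated with $\xi$ is the strategy
$$u^\xi_a(y,t)=\eta'\big(S^N_a(y,t-\tau)\big)\ \text{ for }t\ge\tau,\qquad u^\xi_a=0\ \text{ for }t<\tau. \tag{14}$$

**Theorem 3 (Limit of the particle problem).** *In every regime (2),*
$$\lim_{N\to\infty}V^N=V_{\lambda,\sigma}.$$
*If $0<\lambda+\sigma<\infty$, let $p$ be the adjoint state of a minimizer of (8), and let $\xi_n$ be Lipschitz fields converging to $\nabla p$ in $L^2(Q)^2$. Then*
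$$\lim_{n\to\infty}\lim_{N\to\infty}J^N(u^{\xi_n})=V_{\lambda,\sigma}.$$
*In every regime, the open-loop strategy obtained by averaging a minimizer of $J$ over the cells has cost converging to $V_\infty$.*

We use three lemmas, proved in Appendices E–G. For a strategy $u$, let $\mathbf j^N=\mathbf v_u\,m^N_t(d\mathbf x)\,dt$ be the current, and let $\kappa^N=\frac\alpha2\sum_a\iint u_a^2$ be the control cost.

**Lemma 4 (Compactness).** *Every sequence of strategies has a subsequence along which $(m^N,\mathbf j^N,\kappa^N)$ converges in law to $(q,q\mathbf v,\kappa)$, where $\mathbf v\in\mathcal V$ and $q=q[\mathbf v]$ almost surely. Here $m^N$ takes values in $C([0,T];\mathcal P(\overline\Omega))$, and measures carry the weak topology. Along this subsequence, $J^N\to\mathbb E[G(q)+\kappa]$.*

**Lemma 5 (Delay).** *Let $\tau\le\min\{1,T\}$, and suppose $K_N$ is defined. For every strategy and every Lipschitz $\xi$,*
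$$\int\xi\cdot d\mathbf j^N=\sum_a\int_\tau^T\!\!\int_0^1u_a(y,t)\,S^N_a(y,t-\tau)\,dy\,dt+R^N,\qquad\mathbb E|R^N|\le C_\xi\sqrt\tau .$$

The third lemma is the main step. It says that no bounded feedback can alter the Poisson statistics measured by the Hamiltonian.

**Lemma 6 (Local equilibrium).** *Assume (2), $\lambda+\sigma>0$ and $\tau\to0$. For Lipschitz $\xi$ and $0<\delta<t\le T$,*
$$\limsup_{N\to\infty}\ \sup_{u}\ \mathbb E\,\big|H^N(t)-H\big(P_\delta m^N_{t-\delta},\xi(t)\big)\big|\le C_\xi\sqrt\delta .$$

*Proof of Theorem 3.*

*Step 1: lower bound.* Take any sequence of strategies and a subsequence as in Lemma 4. If $\lambda=\sigma=0$, then $G(q)+\kappa\ge V_{0,0}$ by definition.

Suppose $\lambda+\sigma>0$. If this sum is finite, then $\tau\to0$. If it is infinite, we replace $\tau$ by $\min\{\tau,1/N\}$. This only enlarges the set of strategies and leaves $\lambda+\sigma=\infty$.

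Fix a Lipschitz $\xi$. Lemma 5 and the definition of $\eta$ give
$$\int\xi\cdot d\mathbf j^N+\kappa^N\ \ge\ \int_0^{T-\tau}H^N(t)\,dt+R^N . \tag{15}$$
By (13), $|H^N|\le4u_{\max}\|\xi\|_\infty$. Consider the bounded continuous functional
$$\Phi_\delta(m,\mathbf j,\kappa)=\int\xi\cdot d\mathbf j+\kappa-\int_\delta^TH\big(P_\delta m_{t-\delta},\xi(t)\big)\,dt .$$
From (15) and Lemma 6, its negative part satisfies
$$\limsup_N\mathbb E\,\Phi_\delta(m^N,\mathbf j^N,\kappa^N)_-\le C_\xi\sqrt\delta .$$
The same bound therefore holds at the limit $(q,q\mathbf v,\kappa)$. By Lemmas 1(a) and 2(b), the value of $\Phi_\delta$ there differs by at most $C_\xi\sqrt\delta$ from
$$\int_Qq\mathbf v\cdot\xi+\kappa-\mathcal H(q,\xi).$$
Letting $\delta\to0$, we find that this quantity is almost surely nonnegative.

We apply this to a countable dense family of Lipschitz fields. For almost every realization, Lemma 3 then gives an admissible pair $(q,U)$ with $\mathcal J(q,U)\le G(q)+\kappa$. Hence $\liminf V^N\ge V_{\lambda,\sigma}$.

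*Step 2: upper bound for $0<\lambda+\sigma<\infty$.* Under the feedback $u^{\xi_n}$, inequality (15) is an equality for $\xi=\xi_n$. The argument of Step 1 now applies to $|\Phi_\delta|$. Thus every limit point satisfies (10) almost surely, with equality at $\xi_n$.

By Lemma 3, such a limit solves $q=q[\mathbf F(q,\xi_n)]$, and $\kappa=\frac\alpha2\langle(U^{\xi_n})^2\rangle_q$. By Lemma 2(c), this solution is a unique deterministic density $q_n$. Therefore
$$\lim_NJ^N(u^{\xi_n})=\mathcal J(q_n,U^{\xi_n}).$$
By Lemmas 1(d) and 2(b), the sequence $q_n$ is relatively compact and each of its limits solves $q=q[\mathbf F(q,\nabla p)]$. Uniqueness and Theorem 2 identify this limit with the optimal state. Hence $\mathcal J(q_n,U^{\xi_n})\to V_{\lambda,\sigma}$.

*Step 3: open-loop strategies.* Let $u^M$ be the cell average of a minimizer $u$ of $J$. Then $u^M\to u$ in $L^2$. Under $u^M$ the particles are independent with density $q^{u^M}$, so
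$$\mathbb E\|P_hm^N_T-P_hq^{u^M}(T)\|^2\le C/(Nh).$$
Lemma 1(d) gives $J^N(u^M)\to V_\infty$. This also proves the upper bound when $\lambda+\sigma=\infty$.

*Step 4: upper bound for $\lambda=\sigma=0$.* By Lemma 1(d), it suffices to reproduce $\mathbf v=\sum_aw_a\mathbf b_a$ at vanishing cost when the $w_a\in[0,u_{\max}]$ are Lipschitz. Choose $r=r_N>0$ such that $Nr\to0$ and $(1/M+\sqrt\tau)/r\to0$. Write $Y^i=y_a(\mathbf X^i)$.

At time $t\ge\tau$, consider a cell with centre $\bar y$. If exactly one index $i$ satisfies $|Y^i(t-\tau)-\bar y|\le r$, set $u_a=w_a(\mathbf X^i(t-\tau),t)$ on that cell. In all other cases set $u_a=0$. The active cells have total length at most $N(2r+1/M)$, so $\kappa^N\to0$.

For large $N$, particle $i$ receives its own prescribed input unless one of the following occurs:

- $|Y^i(t)-Y^i(t-\tau)|>r/2$. By (21) below, this has probability at most $C\sqrt\tau/r$.
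- Some $j\ne i$ satisfies $|Y^j(t-\tau)-Y^i(t-\tau)|\le2r$.

The law of $(\mathbf X^i,\mathbf X^j)$ solves a no-flux Kolmogorov equation on $\Omega^2$. Its initial datum is $q_0\otimes q_0$, and its drift is the conditional expectation of the two particle drifts, which is bounded. The proof of Lemma 1(a) applies in dimension four and bounds its density by $C$. The second event thus has probability at most $CNr$.

Both probabilities vanish, so every limit current equals $q\mathbf v$. Lemma 4 gives $J^N\to G(q[\mathbf v])$. $\square$

## V. Comparison between feedback and open-loop control

### A. The validity threshold

If $q_T=P_Tq_0$, all the limit values are zero. Every other target detects the difference between the regimes.

**Theorem 4 (Validity of the PDE model).** *Suppose that $q_T\ne P_Tq_0$. Then $V_{\lambda,\sigma}<V_\infty$ whenever $\lambda+\sigma<\infty$. Consequently, for any sequence of parameters with $M\to\infty$,*
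$$V^N\to V_\infty\quad\Longleftrightarrow\quad N\Big(\frac1M+\sqrt\tau\Big)\to\infty .$$

*Proof.* Since $V_{0,0}\le V_{1,0}$, we may assume $\lambda+\sigma>0$. Suppose that $V_{\lambda,\sigma}=V_\infty$. An optimal open-loop pair $(q,u)$ then minimizes (8). By Theorem 2, for a.e. $(y,t)$ the random variable $\eta'(S_a^{\nabla p})$ is almost surely equal to the constant $u_a(y,t)$.

Fix such a $(y,t)$ and suppose that $g_a=\mathbf b_a\cdot\nabla p$ is negative on a set of $z$ of positive measure. Since $q>0$, there are $\varepsilon>0$ and a region of positive finite intensity on which $\psi g_a\le-\varepsilon$. The number of points in this region is unbounded and independent of the remaining points. Hence $\eta'(S_a^{\nabla p})=u_{\max}$ with positive probability.

On the other hand, choose $R$ so large that the points with $|s|>R$ contribute less than $\alpha u_{\max}/2$ to $S_a^{\nabla p}$ in $L^1$. With positive probability, and independently, there are no points with $|s|\le R$. Hence $\eta'(S^{\nabla p}_a)<u_{\max}$ with positive probability as well, which is a contradiction.

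Thus $\mathbf b_a\cdot\nabla p\ge0$ a.e. for all four sides. Opposite sides push in opposite directions, so $\nabla p=0$ and $u=0$. Then $p(T)=P_Tq_0-q_T$ is constant with zero mean, contrary to the assumption.

The equivalence follows from Theorem 3 by passing to subsequences on which (2) holds. $\square$

Without delay, the PDE plan is therefore asymptotically optimal exactly when $N/M\to\infty$. With the continuum of actuators of [1], it is asymptotically optimal exactly when $N^2\tau\to\infty$.

### B. The size of the gain

For a minimizer $u$ of $J$, put $g_a=\mathbf b_a\cdot\nabla p^u$ and $\bar S_a=\int q^ug_a\,dz$. Define the sets of $(y,t)$
$$E_a^-=\{-\alpha u_{\max}<\bar S_a<0\},\qquad E^+_a=\{-\alpha u_{\max}\le\bar S_a\le0\}.$$
By (12), $E_a^-=\{0<u_a<u_{\max}\}$. Let
$$\Theta^\pm=\sup_{u\text{ optimal}}\ \frac1{2\alpha}\sum_a\int_{E^\pm_a}\int_0^1q^u\,(\mathbf b_a\cdot\nabla p^u)^2\,dz\,dy\,dt .$$

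**Theorem 5 (First correction).** *For $0<\lambda+\sigma<\infty$,*
$$0\le V_\infty-V_{\lambda,\sigma}\le C\min\{(\alpha\Lambda)^{-1},\Lambda^{-1/2}\},$$
*with $C$ independent of $\alpha,\lambda,\sigma$. As $\Lambda\to\infty$,*
$$\Theta^-\le\liminf\Lambda\,(V_\infty-V_{\lambda,\sigma})\le\limsup\Lambda\,(V_\infty-V_{\lambda,\sigma})\le\Theta^+ .$$
*If some optimal open-loop control lies strictly between its bounds on a set of positive measure, then $\Theta^->0$. If the sets $E_a^+\setminus E_a^-$ are null for every optimal control (strict complementarity), then $\Theta^-=\Theta^+$.*

*Proof.* Let $(q,U)$ be admissible and let $u$ be any open-loop control. Form $S=S^{\nabla p^u}$ and its mean $\bar S$ using the density $q$. Lemma 1(e) and (7) give the identity
$$\mathcal J(q,U)-J(u)=\frac12\|q(T)-q^u(T)\|^2+\Big\langle US+\frac\alpha2U^2-u\bar S-\frac\alpha2u^2\Big\rangle_q . \tag{16}$$

*Upper bound on the gain.* Take $(q,U)$ optimal. By Lemma 1(d) and the Schauder–Tychonoff theorem, the map $u\mapsto\eta'(\bar S)$ has a fixed point. For this $u$, (9) and (16) give
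$$\big(J(u)-V_\infty\big)+\big(V_\infty-V_{\lambda,\sigma}\big)+\frac\alpha2\big\langle(U-\eta'(S))^2\big\rangle_q\le\big\langle\eta(\bar S)-\eta(S)\big\rangle_q . \tag{17}$$
The three terms on the left are nonnegative. Since $-1/\alpha\le\eta''\le0$ and $|\eta'|\le u_{\max}$,
$$0\le\eta(\bar S)-\mathbb E\eta(S)\le\min\Big\{\frac{\operatorname{Var}S}{2\alpha},\ u_{\max}\sqrt{\operatorname{Var}S}\Big\}. \tag{18}$$
The first assertion follows from (6) and Lemma 1(a),(b).

Now let $\Lambda\to\infty$ along a sequence. By (17), the controls $u$ form a minimizing sequence for $J$. A subsequence converges weakly to a minimizer $u^*$, and $\nabla p^u\to\nabla p^{u^*}$ in $L^2$. Also $\langle(U-u)^2\rangle_q\le C/\Lambda$, by (6) and (17). Identity (7) then gives $q(\mathbf v[q,U]-\mathbf v_u)\to0$ in $L^2$, so $q\to q^{u^*}$ by Lemma 1(c),(d). Passing to a further subsequence, $q$ and $\nabla p^u$ converge in $L^2(dz)$ for a.e. $(y,t)$.

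Put $Z=\sqrt\Lambda\,(S-\bar S)$ and $\mathcal I=(-\alpha u_{\max},0)$. Taylor's formula reads
$$\Lambda\big(\eta(\bar S)-\mathbb E\eta(S)\big)=\frac1\alpha\,\mathbb E\Big[Z^2\int_0^1(1-\theta)\,\mathbf 1_{\mathcal I}\big(\bar S+\theta Z/\sqrt\Lambda\big)\,d\theta\Big].$$
For fixed $t<T$, the fourth moment of $Z$ is bounded, by (4), the cumulant formula and Lemma 1(b). Hence the right side tends to zero outside the set $E_a^+$ of $u^*$. It is everywhere bounded by $\frac1{2\alpha}\int qg_a^2\,dz$, and these bounds converge in $L^1(dy\,dt)$. Fatou's lemma and (17) give the upper limit $\Theta^+$.

*Lower bound on the gain.* Fix a minimizer $u$ of $J$ and $\varepsilon>0$. Let
$$E_a^\varepsilon=\{\varepsilon\le u_a\le u_{\max}-\varepsilon,\ t\le T-\varepsilon\},$$
and let $\chi$ be the projection onto $[-\varepsilon,\varepsilon]$. For a density $q$, consider the rule
$$U=u+D,\qquad D=\mathbf 1_{E^\varepsilon}\,\chi(Y),\qquad Y=-(S-\bar S)/\alpha .$$
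By Lemmas 1(d) and 2(b), the map from $\mathbf v$ to the velocity of this rule at $q=q[\mathbf v]$ is weakly continuous on $\mathcal V$. A fixed point gives an admissible pair.

On $E^\varepsilon$ the field $\nabla p^u$ is bounded. With constants depending on $\varepsilon$, we have there
$$\mathbb EY=0,\qquad\mathbb EY^2=O(\Lambda^{-1}),\qquad\mathbb EY^4=O(\Lambda^{-2}).$$
Since $|\chi(Y)-Y|\le Y^2/\varepsilon$, it follows that $\mathbb ED=O(\Lambda^{-1})$. Adding one point to $\Pi$ shifts $Y$ by $O(\Lambda^{-1})$, by (4). Thus $\mathbf v[q,U]-\mathbf v_u=O(\Lambda^{-1})$ uniformly, and Lemma 1(c) gives $\sup_t\|q(t)-q^u(t)\|=O(\Lambda^{-1})$.

The integrand in (16) vanishes outside $E^\varepsilon$. On $E^\varepsilon$ its expectation equals
$$(\bar S+\alpha u)\,\mathbb ED+\frac\alpha2\mathbb E(D-Y)^2-\frac\alpha2\mathbb EY^2 .$$
By (12), $\bar S_a+\alpha u_a=\int(q-q^u)g_a\,dz$ on this set. The first two terms therefore integrate to $O(\Lambda^{-2})$, and
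$$V_{\lambda,\sigma}\le V_\infty-\frac1{2\alpha\Lambda}\sum_a\int_{E_a^\varepsilon}\int_0^1q^ug_a^2\,dz\,dy\,dt+O(\Lambda^{-2}).$$
We let $\Lambda\to\infty$, then $\varepsilon\to0$, and take the supremum over $u$.

Finally, $\bar S_a\ne0$ on $E_a^-$, so $\int q^ug_a^2\,dz>0$ there. This proves the assertion on positivity. The last assertion is immediate from the definitions. $\square$

## VI. Conclusions

We have identified the limit of optimal feedback control for a swarm driven by row and column actuators. For every target not attained by free diffusion, the PDE problem of [1] is this limit exactly when the number of particles that the controller cannot tell apart diverges. When that number has a finite positive limit, the correct model is (8), and the feedback (14) approaches its optimal cost.

The analysis covers noninteracting particles, exact position measurements, and actuators that are piecewise constant or continuously distributed. Theorem 5 concerns the limit values, and we have not proved a rate of convergence in $N$. Such a rate, and the inclusion of repulsion between particles, are natural next steps.

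## Appendix

### A. Proof of Lemma 1

For bounded $t$, the method of images gives
$$k_t\le C/t,\qquad|\nabla k_t|\le Ct^{-1/2}k_{2t}, \tag{19}$$
with the gradient taken in either variable. Define $D_t\mathbf j(\mathbf x)=\int\nabla_{\mathbf x'}k_t(\mathbf x,\mathbf x')\cdot\mathbf j(d\mathbf x')$. By (19), $D_t$ has norm at most $Ct^{-1/2}$ on $L^\infty$, and also from finite measures to $L^1$.

Testing against the eigenfunctions shows that any measure solution of (3) satisfies
$$q(t)=P_\delta q(t-\delta)+\int_{t-\delta}^tD_{t-r}\big(q(r)\mathbf v(r)\big)\,dr . \tag{20}$$
In particular it has a density. With $\delta=t$, Picard iteration gives a solution bounded by $C$, and the singular Gronwall lemma [19, Lemma 7.1.1] gives uniqueness in $L^1$. These arguments hold in any dimension and for any bounded drift.

By Itô's formula, the solution is the law of the reflected diffusion with drift $\mathbf v$. By Girsanov's theorem this law is equivalent to $P_tq_0\,d\mathbf x$, which gives positivity. The estimate with $\sqrt\delta$ follows from (20). This proves (a).

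The first bound in (b) is the energy estimate. The second follows from Picard iteration of Duhamel's formula for $\nabla p$, in the norm $\sup_t(T-t)^{1/2}\|\nabla p(t)\|_\infty$.

Part (c) is the energy estimate for $q-q'$, which has drift $\mathbf v'$ and source flux $q(\mathbf v-\mathbf v')$. Part (e) follows by testing each equation with the solution of the other.

For (d), the energy estimates and the Aubin–Lions lemma give strong convergence of $q_n$ and $p_n$ in $L^2(Q)$, and uniqueness identifies the limits. Also $q_n(t)\rightharpoonup q(t)$ for each $t$. Compactness of $P_\delta$ and (a) then give strong convergence at time $T$. The difference $p_n-p$ has a source $(\mathbf w_n-\mathbf w)\cdot\nabla p$ that is bounded in $L^2(Q)$. Hence
$$\|\nabla(p_n-p)\|_{L^2(Q)}^2\le C\big(\|f_n-f\|^2+\|p_n-p\|_{L^2(Q)}\big)\to0 .\qquad\square$$

### B. Proof of Lemma 2

Put $\rho_\theta=\rho'+\theta(\rho-\rho')$. For Lipschitz $f$,
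$$\mathbb E^\rho f(S)-\mathbb E^{\rho'}f(S)=\int_0^1\!\!\iint\mathbb E^{\rho_\theta}\big[f(S+\psi(s)g_a)-f(S)\big](\rho-\rho')\,ds\,dz\,d\theta .$$
If $\psi$ has compact support, only a finite intensity is involved, and this follows by differentiating the Poisson series in $\theta$; see also [16, Ch. 19]. The general case follows by truncating $\psi$, since the integrand is dominated by a multiple of $\psi|g_a||\rho-\rho'|$.

Taking $f=\eta$ gives (a). The same formula, together with $\mathbb E^{\rho'}|S^\xi-S^{\xi'}|\le\int\rho'|\xi-\xi'|\,dz$, gives the inequality in (b). For $\Lambda=\infty$ that inequality is immediate. We apply it to $\eta$, to $(\eta')^2$ and to translates of $\eta'$. This gives the continuity statements, because $\mathbf F$ and $\mathbf A$ are uniformly bounded.

It also gives, at each time,
$$\|\mathbf F(q,\xi)-\mathbf F(q',\xi)\|\le C\|\xi(t)\|_\infty\|q(t)-q'(t)\| .$$
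Lemma 1(c) and Gronwall's lemma yield uniqueness on $[0,t]$ for every $t<T$. This proves (c). $\square$

### C. Proof of Lemma 3

By continuity, (10) holds for every $\xi\in L^2(Q)^2$. The rules form a convex, weakly compact subset of the Hilbert space with squared norm $\langle U^2\rangle_q$. By (6) and (7), the map $U\mapsto q\mathbf v[q,U]$ is the restriction of a bounded linear operator. Therefore
$$\mathcal K=\Big\{\big(q\mathbf v[q,U],r\big):\ U\text{ a rule},\ r\ge\frac\alpha2\langle U^2\rangle_q\Big\}$$
is closed and convex.

If $(\mathbf j,\kappa)\notin\mathcal K$, strict separation gives $\xi$ and $\beta\ge0$ with
$$\int_Q\mathbf j\cdot\xi+\beta\kappa<\inf_{(\mathbf j',r)\in\mathcal K}\Big(\int_Q\mathbf j'\cdot\xi+\beta r\Big).$$
Since $r\ge0$ on $\mathcal K$, a small increase of $\beta$ preserves this inequality. We may thus normalize $\beta=1$. By (9) the infimum is then $\mathcal H(q,\xi)$, contradicting (10). The equality case follows from (9). $\square$

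### D. Proof of Proposition 1

By (7), $\int_Qq(\mathbf v[q,U]-\mathbf v_{\bar u})\cdot\xi=\langle(U-\bar u)(S^\xi-\bar S^\xi)\rangle_q$. Since $\operatorname{Var}U_a\le u_{\max}^2/4$, (6) bounds this by $2u_{\max}(T/\Lambda)^{1/2}(\int_Qq|\xi|^2)^{1/2}$. Taking $\xi=\mathbf v[q,U]-\mathbf v_{\bar u}$ proves (a).

The fields $q(\mathbf v[q,U]-\mathbf v_{\rm mid})$ form a closed convex set with support function $\frac12u_{\max}\langle|S^\xi|\rangle_q$. Since $\sum_a|g_a|\ge e^{-c}|\xi|$, part (b) follows once we show that
$$\mathbb E|S_a^\xi|\ge\gamma'(1+\Lambda\|q\|_\infty)^{-1/2}\int q|g_a|\,dz$$
with an absolute constant $\gamma'>0$.

The difference of two independent copies of $S_a^\xi$ is a sum with independent random signs over a Poisson process $\tilde\Pi$ of doubled intensity. Let $R=2(\lambda+\sigma)$, and let $n$ count the points of $\tilde\Pi$ with $|s|\le R$. The inequalities of Khintchine and Cauchy–Schwarz give
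$$2\sqrt3\;\mathbb E|S_a^\xi|\ge\mathbb E\Big(\sum_{\tilde\Pi}\psi^2g_a^2\Big)^{1/2}\ge\mathbb E\sum_{\tilde\Pi,\,|s|\le R}\frac{\psi|g_a|}{\sqrt n}.$$
By Mecke's formula, the last term is at least $\frac32\,\mathbb E(1+n)^{-1/2}\int q|g_a|\,dz$. Jensen's inequality and $\mathbb En\le4R\|q\|_\infty\le16\Lambda\|q\|_\infty$ finish the proof. $\square$

### E. Proof of Lemma 4

For a Neumann eigenfunction $\phi$, Itô's formula gives
$$\int\phi\,dm^N_t=\int\phi\,dm^N_0+\int_0^t\!\!\int(\mu\Delta\phi+\mathbf v_u\cdot\nabla\phi)\,dm^N_r\,dr+\text{a martingale},$$
where the martingale has variance $O(1/N)$. The eigenfunctions span a dense subspace of $C(\overline\Omega)$, so $m^N$ is tight.

The measures $u_am^N_t\,dt$ lie between $0$ and $u_{\max}m_t^N\,dt$. Their joint limits with $m^N$ therefore have the form $w_am_t\,dt$ with $0\le w_a\le u_{\max}$. Each limit solves (3) with $\mathbf v=\sum_aw_a\mathbf b_a$, and Lemma 1(a) identifies it with $q[\mathbf v]$.

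For the terminal cost, Itô's formula applied to the heat kernel gives
$$P_hm^N_t=P_{h+\delta}m^N_{t-\delta}+\int_{t-\delta}^tD_{h+t-r}(\mathbf v_um^N_r)\,dr+Z,$$
where, by (19),
$$\mathbb E\|Z\|^2\le\frac CN\int_h^{T+h}r^{-2}\,dr\le\frac C{Nh},\qquad\|D_{h+r}(\mathbf v_um)\|\le Cr^{-1/2}\|P_hm\| .$$
Take $\delta=t$. Since $\mathbb E\|P_hm_0^N\|^2\le\|q_0\|^2+C/(Nh)$, the singular Gronwall lemma gives $\sup_t\mathbb E\|P_hm_t^N\|^2\le C$. Returning to general $\delta$, we get
$$\mathbb E\|P_hm^N_T-P_{h+\delta}m^N_{T-\delta}\|^2\le C\delta+C/(Nh).$$

For fixed $\delta$, the variable $\frac12\|P_{h+\delta}m^N_{T-\delta}-q_T\|^2$ is bounded. It converges in law to $\frac12\|P_\delta q(T-\delta)-q_T\|^2$, which is within $C\sqrt\delta$ of $G(q)$. Letting $N\to\infty$ and then $\delta\to0$ proves convergence of the cost. $\square$

### F. Proof of Lemma 5

If $\tau=0$, then $R^N=0$. Otherwise, Itô's formula for $P_{t-r}f$ and (19) give, for bounded $f$,
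$$\big|\mathbb E[f(\mathbf X^i(t))\mid\mathcal F_{t-\tau}]-P_\tau f(\mathbf X^i(t-\tau))\big|\le C\sqrt\tau\,\|f\|_\infty .$$
In particular,
$$\mathbb E\big[\,|\mathbf X^i(t)-\mathbf X^i(t-\tau)|\ \big|\ \mathcal F_{t-\tau}\big]\le C\sqrt\tau. \tag{21}$$

Let $\Xi_t=\int\mathbf v_u\cdot\xi\,dm_t^N$. In its conditional expectation, replace $g_a(\mathbf X^i(t),t)$ by its value at time $t-\tau$. By (21), the error is at most $C_\xi\sqrt\tau$.

The function $u_a(\cdot,t)$ is $\mathcal F_{t-\tau}$-measurable and constant on cells. Its image under the one-dimensional semigroup at time $\tau$ is therefore $y'\mapsto\int u_a(y,t)K_N(y,y')\,dy$. It follows that
$$\Big|\mathbb E[\Xi_t\mid\mathcal F_{t-\tau}]-\sum_a\int u_a(y,t)S_a^N(y,t-\tau)\,dy\Big|\le C_\xi\sqrt\tau .$$

The variables $\Xi_t-\mathbb E[\Xi_t\mid\mathcal F_{t-\tau}]$ are bounded, and they are orthogonal at times more than $\tau$ apart. Their time integral thus has second moment at most $C_\xi\tau$. The interval $(0,\tau)$ contributes $O(\tau)$. $\square$

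### G. Proof of Lemma 6

Condition on $\mathcal F_{t-\delta}$, and let $\mathbf x^1,\dots,\mathbf x^N$ be the positions at that time. Let $\nu$ be the conditional law of the positions at time $t$, and let $\nu_0=\bigotimes_ik_\delta(\mathbf x^i,\cdot)$ be the corresponding law without control. We regard $H^N(t)$ as a function of the $N$ positions, and write $\bar H^N$ for its mean under $\nu_0$.

*1) Removing the control.* The drift of each particle is bounded by $2u_{\max}$. Girsanov's theorem therefore bounds the relative entropy:
$$\operatorname{Ent}(\nu\mid\nu_0)\le Nu_{\max}^2\delta/\mu .$$
By (13), moving one particle changes $H^N(t)$ by at most $L/N$, where $L=8u_{\max}\|\xi\|_\infty$. This constant does not depend on $M$ or $\tau$. The bounded differences inequality [18] gives, for $\beta>0$,
$$\mathbb E_{\nu_0}e^{\beta|H^N-\bar H^N|}\le2e^{\beta^2L^2/(8N)} .$$
We use the entropy inequality $\mathbb E_\nu f\le\operatorname{Ent}(\nu\mid\nu_0)+\log\mathbb E_{\nu_0}e^f$ with $\beta=N\sqrt\delta$. This yields
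$$\mathbb E_\nu|H^N-\bar H^N|\le C_\xi\sqrt\delta+\frac{\log2}{N\sqrt\delta}. \tag{22}$$

*2) Independent particles.* Let $\rho_N=N^{-1}\sum_ik_\delta(\mathbf x^i,\cdot)=P_\delta m^N_{t-\delta}$. It remains to prove that
$$\bar H^N-H(\rho_N,\xi(t))\to0 \tag{23}$$
uniformly in the starting positions. The functions $\rho_N$ are uniformly bounded and Lipschitz. By compactness and Lemma 2(b), it suffices to treat a sequence of starting positions for which $\rho_N\to\rho$ uniformly.

Fix $a$ and $y\in(0,1)$. Under $\nu_0$, the variable $S_a^N(y,t)$ is a sum of independent terms, and
$$\mathbb ES_a^N\to\int\rho g_a\,dz,\qquad\operatorname{Var}S^N_a\le C\|K_N\|_\infty/N .$$
If $\lambda+\sigma=\infty$, the variance tends to zero by (13). Then $S^N_a$ converges to $\bar S^\xi_a$.

Otherwise the variance is bounded. For $\omega\in\mathbb R$, the characteristic function of $S^N_a$ is $\prod_i(1+\epsilon_i)$, where
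$$\epsilon_i=\int_\Omega\big(e^{\mathrm i\omega K_N(y,y')g_a(\mathbf x',t)/N}-1\big)\,k_\delta(\mathbf x^i,\mathbf x')\,d\mathbf x' .$$
By (13), $|\epsilon_i|\le C/N$. The product therefore differs from $\exp\sum_i\epsilon_i$ by $o(1)$.

Let $\bar y$ be the centre of $I(y)$. Substitute $y'=\bar y+s/N$ and put $\psi_N(s)=K_N(y,\bar y+s/N)/N$, extended by zero. The probability of reaching an endpoint of $[0,1]$ from $I(y)$ in time $\tau$ tends to zero. So, up to an error vanishing in $L^1$, $\psi_N$ is the density of
$$(N/M)\,\zeta_1+N\sqrt{2\mu\tau}\,\zeta_2 .$$
At least one of the two coefficients has a positive limit, so $\psi_N\to\psi$ in $L^1(\mathbb R)$. Consequently
$$\sum_i\epsilon_i\ \longrightarrow\ \int_{\mathbb R}\int_0^1\big(e^{\mathrm i\omega\psi(s)g_a(y,z,t)}-1\big)\,\rho(y,z)\,dz\,ds .$$
This is the characteristic exponent of $S_a^\xi$ under $\mathbb E^\rho$.

In both cases $S^N_a$ converges in law with bounded second moments. Hence $\mathbb E\eta(S^N_a)\to\mathbb E^\rho\eta(S^\xi_a)$. These expectations are bounded uniformly in $y$, so dominated convergence gives (23). Together with (22), this proves the lemma. $\square$
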